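\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Ex}{\mathcal{E}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\tw}{tw}
\DeclareMathOperator{\KL}{KL}

\begin{document}
\title{The cost of fitting a Gaussian Graphical Model on a wrong graph}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Sparse Gaussian Graphical Models (GGM) are routinely fitted to data whose true precision matrix is not sparse. We determine how much worse the fitted model is, in Kullback-Leibler divergence, than the best model on the same graph, with no assumption on the true covariance. For a chordal graph with $D$ free parameters and $n$ observations, this excess has the parametric order $D/n$. We show that typical sparse graphs behave differently. On the square lattice with $p$ vertices, for $n\geq C\sqrt p$, the minimax excess has the exact order $\min\{p^{5/4}/\sqrt n,\ p^2/n\}$. The same holds up to logarithms for bounded degree expanders and supercritical sparse random graphs. The worst case over graphs with $s\ge 2p$ edges is $\min\{p\,s^{1/4}/\sqrt n,\ p^2/n\}$ for $n\ge C\sqrt s$. The graph constrained maximum likelihood estimator attains these rates. Bounding the eigenvalues, the degrees and the treewidth all at once does not restore the parametric rate. Allowing the estimate to be a mixture does, up to a logarithm.
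\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}

Networks of conditional correlations are used to summarise gene expression, brain imaging and spatial data. In these fields, the number of observations $n$ is often below the number of variables $p$. The usual tool is the Covariance Selection of \cite{dempster}: one chooses a sparse graph, then fits a normal distribution whose precision matrix vanishes outside of it. Much work has gone into choosing the graph, by nodewise regressions \cite{mb,ggmselect}, by penalised likelihood \cite{yuanlin}, or by a local exploration followed by a global selection \cite{lartigue}.

The authors of \cite{lartigue} treat the graph as an approximation of a dense reality, and judge it by the Kullback-Leibler divergence (KL) from the true distribution to the fitted one. In this view every candidate graph is wrong, and the divergence has two parts. The \emph{bias} is the divergence of the best model on the graph. The \emph{excess} is the further loss caused by fitting that model from a sample. The statistical case for a sparse graph is that it accepts some bias in return for a small excess, which one expects to be the number of parameters divided by $n$.

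In this paper, we show that this expectation fails, and we find the correct order of the excess. A tree has an excess of order $p/n$ whatever the true covariance. The square lattice has a comparable number of parameters, yet its minimax excess is of order
\[
\min\{p^{5/4}/\sqrt n,\ p^2/n\}.
\]
To reach a small excess of $\varepsilon$ per variable, with $\varepsilon\ge p^{-1/2}$, a tree needs about $1/\varepsilon$ observations and the lattice needs about $\sqrt p/\varepsilon^2$. Once $n\geq p^{3/2}$, the lattice has the same rate as the complete graph. These statements concern a graph fixed in advance, so they involve no cost of selection.

Section 2 sets the framework and reviews earlier results. Section 3 bounds the excess of the Maximum Likelihood Estimator (MLE) for every graph and every covariance. Section 4 gives the matching lower bounds and examines two possible remedies. All proofs are in Section 6.

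\section{Covariance Selection with a wrong graph}

\subsection{Cross Entropy and excess risk}

We observe $n$ iid vectors from $\mathcal N(0,\Sigma)$, where $\Sigma\succ0$ is an arbitrary $p\times p$ matrix, and call $S$ their empirical covariance. We write $\ip{A,B}=\tr(A^TB)$, and $|A|$ for the determinant. The Frobenius, spectral and nuclear norms are $\norm{\cdot}_F$, $\norm{\cdot}_2$ and $\norm{\cdot}_*$. Symmetric matrices are identified with quadratic forms. Unless stated otherwise, $c$ and $C$ are positive absolute constants that may change from line to line.

Up to an additive constant, the Cross Entropy between $\mathcal N(0,\Sigma)$ and $\mathcal N(0,K^{-1})$ is
\[
H(\Sigma,K):=\tfrac12\big(\ip{\Sigma,K}-\log|K|\big).
\]
For a graph $\G=(V,E)$ on $p$ vertices, let $L_\G$ be the space of symmetric matrices that vanish outside the diagonal and the edges. Its dimension is $D:=p+|E|$. The function $H(\Sigma,\cdot)$ has a unique minimiser $K_\G$ among the positive definite elements of $L_\G$. It is characterised by the fact that $K_\G^{-1}$ and $\Sigma$ agree on the diagonal and the edges \cite{dempster}. For a positive definite $K\in L_\G$,
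\[
\KL\big(\mathcal N(0,\Sigma)\,\|\,\mathcal N(0,K^{-1})\big)=b_\G(\Sigma)+\Ex_\G(\Sigma,K),
\qquad \Ex_\G(\Sigma,K):=H(\Sigma,K)-H(\Sigma,K_\G),
\]
where the bias $b_\G(\Sigma)$ is the divergence at $K=K_\G$. We study the minimax excess
\[
R_n(\G):=\inf_{\widehat K}\ \sup_{\Sigma\succ0}\ \E\,\Ex_\G(\Sigma,\widehat K).
\]
The infimum is over all estimators, possibly randomised, with positive definite values in $L_\G$.

\subsection{State of the art}

The oracle bounds of \cite{lartigue} compare the selected graph with the best \emph{fitted} candidate. They do not bound the excess of that candidate.

When the graph is correct, the minimax rate in total variation is $\min\{1,\sqrt{D/n}\}$ \cite{dmr}. When the true precision matrix is sparse and has bounded eigenvalues, parametric rates hold up to logarithms \cite{rothman,zhou}. The bias of a wrong graph is studied in \cite{jogloh}.

Chordal graphs and directed acyclic graphs are insensitive to a wrong structure. Their MLE is a product of nodewise regressions \cite{lauritzen,verzelen,bcggw}, and every regression between jointly Gaussian variables is well specified. The excess is therefore $O(D/n)$ for every $\Sigma$, once $n$ exceeds a constant times the size of the largest regression. Slower rates are known when a tree must also be selected \cite{wang}.

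For a general wrong graph, the classical theory \cite{takeuchi,white} gives an asymptotic excess $d_{\rm eff}/(2n)$, where the effective dimension $d_{\rm eff}$ depends on $\Sigma$. Its finite sample versions \cite{spokoiny,ostrovskii} need $n$ larger than $D$, and they do not say how large $d_{\rm eff}$ can be for a given graph. In other misspecified models, estimators confined to the model are known to lose to mixtures. See \cite{grunwald} for exponential families of dimension one, and \cite{hazan,foster} for logistic regression.

\subsection{Graph constrained MLE}

The MLE $\widehat K_\G$ minimises $H(S,\cdot)$ over the positive definite elements of $L_\G$. We add no ridge term. Its behaviour will be governed by
\[
w(\G):=\min\big\{\sqrt D,\ \tw(\G)+1+\log p\big\},
\]
where $\tw$ is the treewidth. For a graph with $O(p)$ edges, $w(\G)=O(\sqrt p)$, so the results below cover sample sizes far smaller than $p$.

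\section{Oracle bounds on the graph constrained MLE}

\subsection{Basic control}

When $n<p$, the matrix $S$ is singular. It nevertheless estimates, with a small relative error, the mean of every non-negative quadratic form supported on $\G$. Let $\mathcal C_\G:=\{K\in L_\G: K\succeq0\}$ and
\[
\eta:=\sup_{K\in\mathcal C_\G\setminus\{0\}}\Big|\frac{\ip{S,K}}{\ip{\Sigma,K}}-1\Big|,
\qquad
\Lambda:=\inf_{K\in\mathcal C_\G\setminus\{0\}}\frac{\ip{S,K}}{\ip{\Sigma,K}}.
\]

\begin{proposition}\label{prop:cone}
For every $\G$ and $\Sigma$, if $n\geq Cw(\G)$, then $\E\,\eta^2\leq Cw(\G)/n$ and $\E\,\Lambda^{-2}\leq C$.
\end{proposition}

The bound of Barvinok and Pataki \cite{barvinok,pataki} says that \emph{some} positive semi-definite matrix of rank at most $\sqrt{2D}$ agrees with $\Sigma$ on $L_\G$. Proposition \ref{prop:cone} says that a random sample of that order of size almost does.

\subsection{Control in expectation}

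\begin{theorem}\label{thm:upper}
For every graph $\G$, every $\Sigma\succ0$ and every $n\geq Cw(\G)$, the MLE exists almost surely and
\[
\E\,\Ex_\G(\Sigma,\widehat K_\G)\leq C\min\Big\{p\sqrt{\frac{w(\G)}{n}},\ \frac{p^2}{n}\Big\}.
\]
\end{theorem}

The same argument applies to the selection criterion of \cite{lartigue}.

\begin{corollary}\label{cor:cv}
Let $\mathcal M$ be a finite family of graphs chosen independently of the sample, let $w:=\max_{\G\in\mathcal M}w(\G)+\log|\mathcal M|$, and let $n\geq Cw$. Fit every graph on one half of the sample, and keep the fit with the lowest Cross Entropy on the other half. Its expected KL is at most $\min_{\G\in\mathcal M}b_\G(\Sigma)+Cp\sqrt{w/n}$.
\end{corollary}

\section{Lower bounds for all estimators}

\subsection{The exact rate: lattices and typical sparse graphs}

Our main result is that the slow rate of Theorem \ref{thm:upper} cannot be avoided. Let
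\[
\rho_n(q,k):=\min\big\{q,\ q\sqrt{k/n},\ q^2/n\big\}.
\]

\begin{theorem}\label{thm:lower}
Let $p\geq C$ and $n\geq1$.
\begin{itemize}
\item[(a)] For all $s\geq2p$ and $t\geq3$, some graph with $p$ vertices, at most $s$ edges and treewidth at most $t$ has $R_n(\G)\geq c\,\rho_n(p,\min\{\sqrt s,t\})$.
\item[(b)] The $\sqrt p\times\sqrt p$ square lattice has $R_n(\G)\geq c\,\rho_n(p,\sqrt p)$.
\item[(c)] Every graph for which $q:=\tw(\G)^2/(|E|\log^2p)\geq C$ has $R_n(\G)\geq c\,\rho_n(q,\sqrt q)$.
\end{itemize}
\end{theorem}

Combined with Theorem \ref{thm:upper}, parts (b) and (a) give, for $n\geq C\sqrt p$ and $n\geq C\sqrt s$ respectively,
\[
\boxed{\ R_n(\text{lattice})\asymp\min\Big\{\frac{p^{5/4}}{\sqrt n},\frac{p^2}{n}\Big\},
\qquad
\max_{|E|\leq s}R_n(\G)\asymp\min\Big\{\frac{p\,s^{1/4}}{\sqrt n},\frac{p^2}{n}\Big\}.\ }
\]
Part (c) gives the lattice rate, within a factor $O(\log^4p)$, for all graphs with $O(p)$ edges and treewidth of order $p$. These include bounded degree expanders. With high probability, they also include Erd\H{o}s-R\'enyi graphs of any constant mean degree above one \cite{llo}.

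The mechanism is the following. On a path of length $\ell$, the model matches the variance of each increment and ignores the correlations between increments. It may therefore give the difference between the two ends a variance $\ell$ when the true value is of order $\ell^2$. Now take two such paths, and join their ends by four edges. The product of the two differences becomes a sufficient statistic, while neither square does. Its sampling noise is about $\ell$ times what the model expects. This graph has only $p+2$ edges, and it needs about $p^2$ observations to reach a small constant excess.

\subsection{Bounded eigenvalues do not restore the parametric rate}

The covariances behind Theorem \ref{thm:lower} are ill conditioned. The slow rate persists without this feature, because $K_\G$ can be ill conditioned when $\Sigma$ is not.

\begin{theorem}\label{thm:bounded}
Let $\theta\in(0,1)$. There are $\kappa,c,p_0>0$, depending only on $\theta$, with the following property. For all $p\geq p_0$ and $n\geq1$, some graph with $p$ vertices, degrees at most $14$ and treewidth at most $11$ satisfies
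\[
\inf_{\widehat K}\ \sup_{\kappa^{-1}I\preceq\Sigma\preceq\kappa I}\E\,\Ex_\G(\Sigma,\widehat K)\geq c\min\Big\{\frac{p}{n^{1/(2\theta)}},\ \frac{p^{2\theta}}{n}\Big\}.
\]
\end{theorem}

As $\theta\to1$, the exponents approach those of the upper bound $C\min\{p\sqrt{(\log p)/n},\,p^2/n\}$ that Theorem \ref{thm:upper} gives for such graphs.

\subsection{Mixtures restore the parametric rate}

\begin{theorem}\label{thm:mixture}
For every $\G$ and $n\geq Cw(\G)$, there is an estimator $\widehat Q$, which is a mixture of distributions $\mathcal N(0,K^{-1})$ with $K\in L_\G$, such that for every $\Sigma\succ0$,
\[
\E\KL\big(\mathcal N(0,\Sigma)\,\|\,\widehat Q\big)\leq b_\G(\Sigma)+C\,\frac{D\log n}{n}.
\]
\end{theorem}

The slow rate is thus the price of reporting a single sparse precision matrix.

\section{Conclusion}

Outside of chordal graphs, the number of edges does not measure the cost of fitting a sparse approximation. On lattices and typical sparse graphs, the minimax excess is larger than the parametric rate by a power of $p$, and the MLE is optimal among estimators that respect the graph. All our rates are worst case over $\Sigma$, and a particular covariance can be much easier. We do not know whether the term $\log p$ in $w(\G)$ is needed. The minimax excess with respect to the best of \emph{all} graphs with $s$ edges also remains open.

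\section{Proofs of the main results}

We use the following standard facts from \cite{vershynin}: Gaussian concentration for Lipschitz functions, the Sudakov-Fernique inequality, and the bound $\E\norm{Y}_2\leq\sqrt a+\sqrt b$ for a standard Gaussian $a\times b$ matrix $Y$.

\subsection{Preliminary result: the width of the cone}

Let $Y$ be a standard Gaussian $p\times p$ matrix. For a closed cone $\mathcal C$ of positive semi-definite matrices, define
\[
\omega(\mathcal C):=\sup_{T\text{ invertible}}\E\sup\big\{\ip{Y,T^TKT}: K\in\mathcal C,\ \tr(T^TKT)\leq1\big\}.
\]

\begin{lemma}\label{lem:width}
$\omega(\mathcal C_\G)\leq C\sqrt{w(\G)}$.
\end{lemma}

The potential $\psi$ used below is a relative of the Lee-Sidford barrier \cite{leesidford}. Its matrix version in \cite{songzhang} maximises the same determinant under a different penalty.

\begin{IEEEproof}
Let $t=\tw(\G)$. Then $\G$ lies in a chordal graph with at most $p$ maximal cliques, each of size at most $t+1$. Every positive semi-definite matrix supported on a chordal graph is a sum of positive semi-definite matrices supported on its cliques \cite{agler}. The inner supremum is therefore at most the largest spectral norm of $p$ compressions of $Y$ to subspaces of dimension at most $t+1$. By concentration, its mean is at most $2\sqrt{t+1}+\sqrt{2\log p}$.

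It remains to show that $\omega(\mathcal C_\G)\leq16D^{1/4}$. Fix $T$, and set
\[
L:=T^TL_\G T,\qquad r:=\sqrt D,\qquad \mathcal K:=\{P\in L:P\succeq0,\ \tr P\leq r\}.
\]

\emph{Step 1: a convex potential.} Fix a basis $V_1,\dots,V_D$ of $L$. For $\Theta,A\succ0$, let $\mathsf G(\Theta,A)$ be the positive definite $D\times D$ matrix with entries $\tr(\Theta V_kA^{-1}V_l)$. Define
\[
\psi(A):=\max_{\Theta\succ0}\big\{\log|\mathsf G(\Theta,A)|+\log|\Theta|-\ip{\Theta,A}\big\}.
\]
The objective has a negative definite Hessian in $\Theta$, and it tends to $-\infty$ at the boundary and at infinity. By the implicit function theorem, $\psi$ is smooth. It is decreasing for the order $\preceq$. Substituting $2\Theta$ for $\Theta$ gives
\begin{equation}\label{eq:half}
\psi(A/2)=\psi(A)+(2D+p)\log2\leq\psi(A)+3D\log2.
\end{equation}

Fix $A$. Apply the map $X\mapsto A^{-1/2}XA^{-1/2}$ to $L$ and to the argument of $\psi$, and replace $\Theta$ by $A^{1/2}\Theta A^{1/2}$. This changes $\psi$ by an additive constant, as does a change of basis of $L$. In the new coordinates, let $\Omega$ be the maximiser at $I$, and choose the basis so that $\mathsf G(\Omega,I)=I_D$. The first order condition reads $\sum_kV_k^2+\Omega^{-1}=I$. Hence
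\begin{equation}\label{eq:lewis}
\textstyle\sum_kV_k^2\preceq I,\qquad\Omega\succeq I.
\end{equation}
For a symmetric $M$, we bound $\psi(I+zM)$ from below by taking $\Theta_z=(I-zM/2)\Omega(I-zM/2)$. Put $X_k=\Omega^{1/2}V_k$, $X_k'=\Omega^{1/2}MV_k$ and $X_k''=\Omega^{1/2}V_kM$. The $X_k$ are orthonormal. We have
\[
\mathsf G(\Theta_z,I+zM)=I_D-z\mathsf G_1+z^2\mathsf G_2+O(z^3),
\]
where $\mathsf G_1$ is the symmetric part of $(\ip{X_k'+X_k'',X_l})_{k,l}$, and $\mathsf G_2$ is the Gram matrix of the $X_k'/2+X_k''$. By Bessel's inequality and \eqref{eq:lewis}, the coefficient of $z^2$ in $\log|\mathsf G|$ is
\begin{align*}
\tr\mathsf G_2-\tfrac12\norm{\mathsf G_1}_F^2
&\geq\sum_k\big(\norm{X_k'/2+X_k''}_F^2-\tfrac12\norm{X_k'+X_k''}_F^2\big)\\
&\geq-\tfrac14\sum_k\norm{X_k'}_F^2\geq-\tfrac14\tr(M\Omega M).
\end{align*}
The coefficient of $z^2$ in $\log|\Theta_z|$ is $-\frac14\norm M_F^2\geq-\frac14\tr(M\Omega M)$. In $-\ip{\Theta_z,I+zM}$, it is $\frac34\tr(M\Omega M)$. The lower bound is an equality at $z=0$. In the original coordinates, we conclude that
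\begin{equation}\label{eq:hess}
\nabla^2\psi(A)[\Delta,\Delta]\geq\tfrac12\tr(M\Omega M),\qquad M=A^{-1/2}\Delta A^{-1/2}.
\end{equation}

\emph{Step 2: its inverse Hessian and its range.} For $P\in\mathcal K$, let $A=I+P$ and $\Psi(P):=-\log|A|+\frac2r\psi(A)$. By \eqref{eq:hess}, the Hessian of $\Psi$ on $L$ dominates the form $\norm M_F^2+r^{-1}\tr(M\Omega M)$. Let $N_1,\dots,N_D$ be a basis of $A^{-1/2}LA^{-1/2}$ that is orthonormal for this form. For a linear functional $f$, the sum $\sum_kf(N_k)^2$ is its squared dual norm, which can only grow if one of the two terms of the form is dropped. For unit vectors $x,y$, this gives
\[
\sum_k\norm{N_k}_F^2\leq D,\qquad\sum_k(x^TN_ky)^2\leq1,\qquad\sum_kN_k^2\preceq r\sum_kV_k^2\preceq rI.
\]
With the Frobenius inner product on $L$, it follows that
\begin{equation}\label{eq:trace}
\tr\big(\nabla^2\Psi(P)^{-1}\big)\leq\sum_k\tr(AN_kAN_k)\leq D+2r\tr P+(\tr P)^2\leq4D.
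\end{equation}
Let $P_0$ minimise $\Psi$ on $\mathcal K$. For $P\in\mathcal K$ we have $I+(P+P_0)/2\succeq(I+P_0)/2$. Moreover, $0\leq\log|I+P|\leq r$ on $\mathcal K$. With \eqref{eq:half}, we get
\begin{equation}\label{eq:range}
\Psi\big((P+P_0)/2\big)\leq\Psi(P_0)+6r.
\end{equation}

\emph{Step 3: conclusion.} For $y\in L$, let $\Phi(y):=\max_{P\in\mathcal K}\{\ip{y,P}-\Psi(P)\}$. Since $\Psi$ is strongly convex on $\mathcal K$, the maximiser $P(y)=\nabla\Phi(y)$ is Lipschitz. The optimality conditions at $y$ and $y'$ give
\[
\ip{y'-y,P(y')-P(y)}\geq\ip{\nabla\Psi(P(y'))-\nabla\Psi(P(y)),P(y')-P(y)}.
\]
Thus $J=\nabla^2\Phi$ satisfies $J\succeq J(\nabla^2\Psi)J$ almost everywhere, so $J\preceq(\nabla^2\Psi)^{-1}$. By \eqref{eq:trace}, the Laplacian of $\Phi$ is at most $4D$.

The projection $Y_L$ of $Y$ on $L$ is a standard Gaussian vector of $L$. Gaussian integration by parts gives $\frac{d}{d\tau}\E\Phi(\tau Y_L)\leq4D\tau$, hence $\E\Phi(\tau Y_L)\leq\Phi(0)+2D\tau^2$. By \eqref{eq:range}, we also have $\Phi(\tau Y_L)\geq\Phi(0)-6r+\frac\tau2\ip{Y,P+P_0}$ for all $P\in\mathcal K$. Therefore
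\[
\E\sup_{P\in\mathcal K}\ip{Y,P}\leq12r/\tau+4D\tau.
\]
Take $\tau=D^{-1/4}$ and divide by $r$.
\end{IEEEproof}

\subsection{Proof of the basic control}

\begin{IEEEproof}[Proof of Proposition \ref{prop:cone}]
Write $w=w(\G)$ and $\mathcal C=\mathcal C_\G$. We only use the facts that $w\geq1$ and $\omega(\mathcal C)\leq C\sqrt w$. Let
\[
\mathcal A:=\{\Sigma^{1/2}K\Sigma^{1/2}:K\in\mathcal C,\ \ip{\Sigma,K}=1\},
\]
and write $S=\Sigma^{1/2}ZZ^T\Sigma^{1/2}/n$, with $Z$ a standard Gaussian $p\times n$ matrix.

\emph{Step 1: a linear bound.} For $x\in\R^{p\times n}$ and $\sigma>0$, we claim that
\begin{equation}\label{eq:linear}
\E\sup\big\{|\ip{Ax,Z}|:A\in\mathcal A\cup\{0\},\ \ip{A,xx^T}\leq\sigma\big\}\leq C\sqrt{\sigma w}.
\end{equation}
Put $Q=I+xx^T/\sigma$. Every symmetric $\Delta$ satisfies $\norm{\Delta x}_F^2\leq\sigma\norm{Q^{1/2}\Delta Q^{1/2}}_F^2$, and $\tr(Q^{1/2}AQ^{1/2})\leq2$ on the index set. The claim follows from the Sudakov-Fernique inequality and the definition of $\omega$, with $T=\Sigma^{1/2}Q^{1/2}$.

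\emph{Step 2: the bound on $\eta$.} Let $Z'$ be an independent copy of $Z$. The matrices $Z_\pm=(Z\pm Z')/\sqrt2$ are independent and standard Gaussian. By Jensen's inequality, then by \eqref{eq:linear} given $Z_+$,
\[
n\,\E\eta\leq\E\sup_{\mathcal A}|\ip{ZZ^T-Z'Z'^T,A}|=2\,\E\sup_{\mathcal A}|\ip{AZ_+,Z_-}|\leq C\sqrt{wn(1+\E\eta)}.
\]
Hence $\E\eta\leq C\sqrt{w/n}$. The variable $\tau:=\sup_{\mathcal A}\big|\norm{A^{1/2}Z}_F-\sqrt n\big|$ is at most $\sqrt n\,\eta$, and it is $1$-Lipschitz in $Z$. So $\E\tau^4\leq Cw^2$. Since $\eta\leq2\tau/\sqrt n+\tau^2/n$, we get $\E\eta^2\leq Cw/n$.

\emph{Step 3: a small ball bound at one scale.} Let $m(x)$ and $\overline m(x)$ be the infimum and the supremum of $\norm{A^{1/2}x}_F/\sqrt n$ over $\mathcal A$, so that $\Lambda=m(Z)^2$. Define
\[
g(u):=\sup_x\Prob\big(m(x+Z)\leq u\big).
\]
Fix $x$. For $n\geq Cw$, Markov's inequality shows that, with probability at least $3/4$, we have $\tau\leq\sqrt n/10$ and the supremum in \eqref{eq:linear} with $\sigma=4n$ is at most $n/20$. On this event, let $A\in\mathcal A$. If $\ip{A,xx^T}>4n$, the triangle inequality gives $\norm{A^{1/2}(x+Z)}_F\geq0.9\sqrt n$. Otherwise, $\norm{A^{1/2}(x+Z)}_F^2\geq0.81n-0.1n$. The median of $m(x+Z)$ is thus at least $0.8$. Since $m$ is $n^{-1/2}$-Lipschitz, $g(1/2)\leq e^{-n/25}$.

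\emph{Step 4: all scales.} Let $u_0=1/2$, $z_j=2^{-j-4}u_j$ and $u_{j+1}=z_ju_j$. By induction, $-\log_2u_j=6\cdot2^j-j-5$. Write $Z=\sqrt{1-z_j^2}\,Z_1+z_jZ_2$, with $Z_1,Z_2$ independent and standard Gaussian. By concentration,
\[
\Prob\big(\overline m(Z_2)>2^{j+2}\big)\leq\exp(-2\cdot4^jn).
\]
Outside this event, $m(x+Z)\leq u_{j+1}$ implies
\[
m\Big(x+\sqrt{1-z_j^2}\,Z_1\Big)\leq u_{j+1}+2^{j+2}z_j\leq u_j/2.
\]
By homogeneity of $m$, the latter event has probability at most $g(u_j)$. Given $Z_1$, the event $m(x+Z)\leq u_{j+1}$ has probability at most $g(u_{j+1}/z_j)=g(u_j)$. Hence
\[
g(u_{j+1})\leq g(u_j)^2+\exp(-2\cdot4^jn).
\]
By induction, $g(u_j)\leq\frac12\exp(-2^jn/50)$. In particular, $\Lambda>0$ almost surely. For $n\geq1800$,
\[
\E\Lambda^{-2}\leq16+\sum_{j\geq0}g(u_j)\,u_{j+1}^{-4}\leq16+\sum_{j\geq0}\exp\big(-2^j(n/50-48\log2)\big)\leq C.
\]
\end{IEEEproof}

\subsection{Bounds in expectation}

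\begin{IEEEproof}[Proof of Theorem \ref{thm:upper}]
Since $\Lambda>0$, the sublevel sets of $H(S,\cdot)$ in the model are compact, and $\widehat K=\widehat K_\G$ exists. Optimality along rays gives $\ip{S,\widehat K}=\ip{\Sigma,K_\G}=p$, hence $\ip{\Sigma,\widehat K}\leq p/\Lambda$. Put $\varphi:=2\Ex_\G(\Sigma,\widehat K)$. From $H(S,\widehat K)\leq H(S,K_\G)$, we get
\begin{equation}\label{eq:basic}
\varphi\leq\ip{\Sigma-S,\widehat K-K_\G}\leq\eta\,p\,(1+1/\Lambda).
\end{equation}
Proposition \ref{prop:cone} and the Cauchy-Schwarz inequality give the first bound.

For the second bound, let
\[
A=K_\G^{-1/2}\widehat KK_\G^{-1/2},\qquad\Gamma=K_\G^{1/2}\Sigma K_\G^{1/2},\qquad W=K_\G^{1/2}SK_\G^{1/2}.
\]
Since $\Sigma-K_\G^{-1}$ is orthogonal to $L_\G$, we have $\tr\Gamma=p$ and $\varphi=\sum_i(a_i-1-\log a_i)$, where the $a_i$ are the eigenvalues of $A$. Write $A-I=A_1+A_2$, where $A_2$ is the positive part of $A-2I$. Comparing eigenvalue by eigenvalue, $\norm{A_1}_F^2\leq4\varphi$ and $\tr A_2\leq2\varphi$.

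Let $\zeta:=\sup_{\norm v_2=1}\big|\norm{W^{1/2}v}_2-\norm{\Gamma^{1/2}v}_2\big|$. Every unit vector $v$ satisfies $v^T(\Gamma-W)v\leq2\zeta\norm{\Gamma^{1/2}v}_2$. Summing over the eigenvectors of $A_2$, and using $\ip{\Gamma,A_2}\leq\ip{\Gamma,A}\leq p/\Lambda$, we get
\[
\ip{\Gamma-W,A_2}\leq2\zeta\sqrt{\tr A_2\,\ip{\Gamma,A_2}}\leq2\zeta\sqrt{2\varphi p/\Lambda}.
\]
The first inequality of \eqref{eq:basic} reads $\varphi\leq\ip{\Gamma-W,A_1+A_2}$. It follows that
\[
\varphi\leq8\norm{\Gamma-W}_F^2+16\zeta^2p/\Lambda.
\]
We have $\E\norm{\Gamma-W}_F^2=(p^2+\tr\Gamma^2)/n\leq2p^2/n$. The matrix deviation inequality \cite[Theorem 9.1.1]{vershynin} states that
\[
\E\sup_{x\in\mathcal T}\big|\norm{Z^Tx}_2-\sqrt n\norm x_2\big|\leq C\,\E\sup_{x\in\mathcal T}|\xi^Tx|,
\]
for any set $\mathcal T\subset\R^p$, where $\xi$ is a standard Gaussian vector. Applied to the image of the unit sphere by $\Gamma^{1/2}$, it gives $\E\zeta\leq C\sqrt{p/n}$. As $\zeta$ is $\sqrt{p/n}$-Lipschitz in $Z$, we have $\E\zeta^4\leq Cp^2/n^2$. With $\E\Lambda^{-2}\leq C$, this yields $\E\varphi\leq Cp^2/n$.
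\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary \ref{cor:cv}]
The supremum that defines $\omega$ is $1$-Lipschitz in $Y$. So the union of the cones $\mathcal C_\G$, $\G\in\mathcal M$, has $\omega\leq C\sqrt w$, and Proposition \ref{prop:cone} holds for this union on both halves of the sample. As in \eqref{eq:basic}, the true Cross Entropy of the selected fit exceeds that of any other fit by at most $\eta_{\rm val}\,p/\Lambda_{\rm fit}$. The mean of this quantity is at most $Cp\sqrt{w/n}$. Apply Theorem \ref{thm:upper} to the graph with the smallest bias.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:mixture}]
Compute $S$ and $\Lambda$ on the first half of the sample. Let $\pi$ be the probability on $\mathcal C_\G$ with density proportional to $e^{-\ip{S,K}}$, which exists because $\Lambda>0$. Under $\pi$, the variable $\ip{S,K}$ has a Gamma distribution with mean $D$. Let $\widehat Q$ be the average of the Bayes predictive distributions with prior $\pi$ after $0,\dots,n'-1$ of the remaining $n'$ observations. The progressive mixture inequality \cite{catoni} states that, for every probability $\nu$ on the model,
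\[
\E\big[\KL(\mathcal N(0,\Sigma)\,\|\,\widehat Q)\,\big|\,S\big]\leq b_\G(\Sigma)+\int\Ex_\G(\Sigma,K)\,d\nu(K)+\frac{\KL(\nu\|\pi)}{n'}.
\]
Take for $\nu$ the law of $K_\G+K'/n$, with $K'\sim\pi$. A change of variables gives $\KL(\nu\|\pi)\leq D\log n+\ip{S,K_\G}$. Moreover,
\[
\Ex_\G(\Sigma,K_\G+K'/n)\leq\ip{\Sigma,K'}/(2n)\leq\ip{S,K'}/(2n\Lambda).
\]
We conclude with $\E\ip{S,K_\G}=p\leq D$ and $\E\Lambda^{-1}\leq C$.
\end{IEEEproof}

\subsection{Preliminary results for the lower bounds}

Let $L$ be any space of quadratic forms that contains a positive definite one. Define
\[
\underline R_n(L):=\sup\ \inf_{\widehat K}\ \E\big[H(\Sigma,\widehat K)-H(\Sigma,K)\big].
\]
The supremum is over laws of a random pair $(\Sigma,K)$ such that $\tr\Sigma$ and $\log|\Sigma|$ are integrable, and $K$ stays in a compact set of positive definite elements of $L$. The estimator sees $n$ observations from $\mathcal N(0,\Sigma)$, may be randomised, and has positive definite values in $L$. This quantity is invariant under linear changes of coordinates, and $R_n(\G)\geq\underline R_n(L_\G)$.

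\begin{lemma}\label{lem:restrict}
Let $M\in L$ be positive semi-definite, and let $L'$ be the space of restrictions of the forms of $L$ to $\ker M$. Then $\underline R_n(L)\geq\underline R_n(L')$. In particular, $\underline R_n(L_\G)\geq\underline R_n(L_{\G'})$ whenever $\G'$ is an induced minor of $\G$, that is, a graph obtained by deleting vertices and contracting edges.
\end{lemma}

\begin{IEEEproof}
Choose coordinates in which $M=0\oplus I_d$. Take an admissible pair $(\Sigma,K)$ for $L'$, and lift $K$ to $\widetilde K\in L$ by a fixed linear map. For small $\varepsilon$, the pair $(\Sigma\oplus\varepsilon I_d,\ \widetilde K+M/\varepsilon)$ is admissible for $L$. By compactness,
\[
H(\Sigma\oplus\varepsilon I_d,\widetilde K+M/\varepsilon)=H(\Sigma,K)+\tfrac d2(1+\log\varepsilon)+o(1),
\]
uniformly as $\varepsilon\to0$. If $\widehat K$ has diagonal blocks $\widehat K_1$ and $\widehat K_2$, then $|\widehat K|\leq|\widehat K_1||\widehat K_2|$. Therefore
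\[
H(\Sigma\oplus\varepsilon I_d,\widehat K)\geq H(\Sigma,\widehat K_1)+H(\varepsilon I_d,\widehat K_2)\geq H(\Sigma,\widehat K_1)+\tfrac d2(1+\log\varepsilon).
\]
The last $d$ coordinates are independent noise, so $\widehat K_1$ is a randomised estimator for $L'$. Subtract and let $\varepsilon\to0$. Deleting a vertex corresponds to $M=x_i^2$, and contracting an edge to $M=(x_i-x_j)^2$.
\end{IEEEproof}

We call \emph{$\gamma$-amplifier} a graph $\mathcal F$ equipped with:
\begin{itemize}
\item a positive definite $K_0\in L_{\mathcal F}$;
\item a matrix $\Sigma_0\succ0$ that agrees with $K_0^{-1}$ on the diagonal and the edges;
\item a vector $a$ such that $a^TK_0^{-1}a=1$ and $\Sigma_0a=\gamma K_0^{-1}a$.
\end{itemize}
Its \emph{terminals} are the vertices in the support of $a$. Let $\mathcal F^{(k)}$ consist of $2k$ disjoint copies of $\mathcal F$, with every terminal of the first $k$ copies joined to every terminal of the last $k$ copies. Let $m$ be its number of vertices. We extend $K_0$ and $\Sigma_0$ block diagonally. We call $u_1,\dots,u_k$ and $v_1,\dots,v_k$ the linear forms $a^Tx$ of the two groups of copies. Every product $u_iv_j$ lies in $L:=L_{\mathcal F^{(k)}}$.

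We can choose linear coordinates, the first $2k$ of which are $(u,v)$, such that
\[
K_0=I_m,\qquad\Sigma_0=\gamma I_{2k}\oplus\Sigma_0'.
\]
In these coordinates, $\ip{\Sigma_0,K}=\tr K$ for all $K\in L$. In particular, $\tr\Sigma_0=m$, and $2H(\Sigma_0,K)\geq m$ on the model.

\begin{lemma}\label{lem:many}
If $m\leq4\gamma k$, $k\leq n$ and $\gamma\sqrt{k/n}\geq10^3$, then $\underline R_n(L)\geq10^{-4}\gamma k\sqrt{k/n}$.
\end{lemma}

\begin{IEEEproof}
Let $\delta=1/200$, $\sigma=\delta/\sqrt n$ and $h=\sqrt{k/n}\leq1$. Draw a $k\times k$ matrix $B$ with iid $\mathcal N(0,\sigma^2)$ entries. Let $\Sigma_B$ be the covariance of $(u,v+Bu,x')$ when $(u,v,x')\sim\mathcal N(0,\Sigma_0)$. Let $O$ be the orthogonal polar factor of $B$, and let $K_B\in L$ be the form $\norm x_2^2-v^TOu$. Its eigenvalues lie in $[1/2,3/2]$, and
\[
2H(\Sigma_B,K_B)=m+\gamma\norm B_F^2-\gamma\norm B_*+k\log(4/3).
\]
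From $\norm B_F^2\leq\norm B_*\norm B_2$ and the Cauchy-Schwarz inequality, $\E\norm B_*\geq(\E\norm B_F)^2/\E\norm B_2\geq\sigma k^{3/2}/\pi$. Hence
\begin{equation}\label{eq:oracle}
2\,\E H(\Sigma_B,K_B)\leq m-\gamma kh(\delta/\pi-\delta^2)+k/3.
\end{equation}

Now consider an estimator $\widehat K$. After division by $\sqrt\gamma$, the observations that carry information on $B$ are $U$ and $BU+U'$, where $U$ and $U'$ are independent standard Gaussian $k\times n$ matrices. Let $\overline B$ be the posterior mean of $B$. Given $U$, its rows are iid centred Gaussian vectors with covariance
\[
\sigma^2I-(UU^T+\sigma^{-2}I)^{-1}\preceq\sigma^4UU^T.
\]
So $\E\norm{\overline B}_2\leq2\sqrt k\,\sigma^2\,\E\norm U_2\leq4\delta^2h$. The map $B\mapsto\Sigma_B$ is convex for the order $\preceq$. The inverse of $(u,v)\mapsto(u,v+\overline Bu)$ has norm at most $1+\norm{\overline B}_2$. Therefore
\[
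\E[\Sigma_B\mid\text{data}]\succeq\Sigma_{\overline B}\succeq(1+\norm{\overline B}_2)^{-2}\,\Sigma_0.
\]
The function $H(\cdot,K)$ is affine and increasing, and $2H(z\Sigma_0,K)=2H(\Sigma_0,zK)+m\log z\geq m+m\log z$ for $z>0$. Thus
\[
2\,\E H(\Sigma_B,\widehat K)\geq m-2m\,\E\norm{\overline B}_2\geq m-32\gamma kh\delta^2.
\]
Subtracting \eqref{eq:oracle} gives $2\underline R_n(L)\geq\gamma kh(\delta/\pi-33\delta^2)-k/3$. We conclude with $\delta/\pi-33\delta^2>7\cdot10^{-4}$ and $\gamma h\geq10^3$.
\end{IEEEproof}

\begin{lemma}\label{lem:two}
Let $\gamma\geq1$, and let $\G$ consist of $J$ disjoint copies of $\mathcal F^{(1)}$ and any number of isolated vertices. Then $\underline R_n(L_\G)\geq\frac J{48}\min\{1,\gamma^2/n\}$. The bound only uses covariances between $\frac23\Sigma_0$ and $\frac43\Sigma_0$, where $\Sigma_0$ and $K_0$ are extended by $1$ on the isolated vertices.
\end{lemma}

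\begin{IEEEproof}
Let $z=\frac14\min\{1,\gamma/\sqrt n\}$, and draw independent uniform signs $\epsilon_1,\dots,\epsilon_J$. Use the coordinates above in each copy. Let $K_\epsilon\in L_\G$ be the identity, except for the entries $-z\epsilon_j$ between $u$ and $v$ in copy $j$. Put $\Sigma_\epsilon=\Sigma_0+K_\epsilon^{-1}-I$.

In copy $j$, the $(u,v)$ block of $\Sigma_\epsilon$ has eigenvalues $\gamma_1=\gamma+\frac z{1-z}$ and $\gamma_2=\gamma-\frac z{1+z}$, which gives the stated range. Changing $\epsilon_j$ exchanges the two eigenvectors. The KL between the two resulting sample distributions is
\[
\frac{n(\gamma_1-\gamma_2)^2}{2\gamma_1\gamma_2}\leq\frac{3nz^2}{\gamma^2}\leq\frac3{16}.
\]
By Pinsker's inequality, their total variation distance is at most $1/3$. The copies are independent, so this distance equals $\E|\overline\epsilon_j|$, where $\overline\epsilon_j$ is the posterior mean of $\epsilon_j$.

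On $L_\G$, we have $H(\Sigma_\epsilon,\cdot)=H(K_\epsilon^{-1},\cdot)$. The posterior mean of $2H(\Sigma_\epsilon,\widehat K)$ is therefore at least $p+\log\big|\E[K_\epsilon^{-1}\mid\text{data}]\big|$, while $2H(\Sigma_\epsilon,K_\epsilon)=p+\log|K_\epsilon^{-1}|$. It follows that
\[
\underline R_n(L_\G)\geq\frac12\sum_j\E\log\frac{1-z^2\overline\epsilon_j^2}{1-z^2}\geq\frac{z^2}2\sum_j\big(1-\E\overline\epsilon_j^2\big)\geq\frac{Jz^2}3.
\]
\end{IEEEproof}

\begin{lemma}\label{lem:path}
The path on the vertices $0,\dots,\ell$, with $\ell\geq2$, is a $\gamma$-amplifier for some $\gamma\geq(\ell+1)/2$, with its two ends as terminals.
\end{lemma}

\begin{IEEEproof}
Let $d_i=x_i-x_{i-1}$, $y=x_0+x_\ell$ and $z=x_\ell-x_0=\sum_id_i$. For $\varepsilon>0$, take
\[
K_0=\sum_id_i^2+\varepsilon(x_0^2+x_\ell^2)=\sum_id_i^2+\tfrac\varepsilon2(y^2+z^2),
\]
and $\Sigma_0=K_0^{-1}+\Xi$, where $\Xi_{ij}=-\frac14|i-j|(|i-j|-1)$. The matrix $\Xi$ vanishes on the diagonal and the edges. It adds $1/2$ to the covariance of any two distinct increments. It changes neither the variance of an increment nor the covariance of $y$ and $z$.

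Under $\Sigma_0$, the covariance matrix of the increments is thus at least $I/2$. The variance of $y$ is $2/\varepsilon$ plus a constant, and its covariances with the increments do not depend on $\varepsilon$. So $\Sigma_0\succ0$ for small $\varepsilon$.

Under both $K_0^{-1}$ and $\Sigma_0$, the form $z$ is uncorrelated with $y$ and with all the differences $d_i-d_j$. Together with $z$, these forms span all linear forms. So $\Sigma_0a=\gamma K_0^{-1}a$ when $a^Tx$ is proportional to $z$, and $\gamma$ is the ratio of the two variances of $z$. That variance is at most $\ell$ under $K_0^{-1}$, and $\Xi$ adds $\ell(\ell-1)/2$ to it.
\end{IEEEproof}

\subsection{Proofs of the lower bounds}

For $q\geq6k$, let $\mathcal H(q,k)$ be the graph $\mathcal F^{(k)}$ built on the path with $\lfloor q/(2k)\rfloor$ vertices. It has at most $q$ vertices, at most $q+4k^2$ edges, and treewidth at most $2k+1$. By Lemma \ref{lem:path}, it satisfies $m\leq4\gamma k$ and $\gamma\geq q/(8k)$.

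\begin{lemma}\label{lem:base}
For all $q\geq6$, $k_0\geq1$ and $n\geq1$, there is an integer $1\leq k\leq k_0$ such that $\underline R_n(L_{\mathcal H(q,k)})\geq c\,\rho_n(q,k_0)$.
\end{lemma}

\begin{IEEEproof}
If $n\leq10^{-8}q^2$, take $k=\lfloor\min\{k_0,n,10^{-8}q^2/n\}\rfloor$. Then $1\leq k\leq10^{-4}q$ and $\gamma\sqrt{k/n}\geq q/(8\sqrt{kn})\geq10^3$. Lemma \ref{lem:many} gives the lower bound $cq\sqrt{k/n}\geq c\rho_n(q,k_0)$. If $n>10^{-8}q^2$, take $k=1$. Lemma \ref{lem:two} then gives the lower bound $cq^2/n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:lower}]
(a) Apply Lemma \ref{lem:base} with $q=p$ and $k_0=\min\{\sqrt{s/8},(t-1)/2\}$. Add isolated vertices, and use Lemma \ref{lem:restrict}.

(b) We first make $\mathcal H(q,k)$ planar by letting wires cross through linear relations, a device used for Gaussian designs in \cite{kkmr}. Remove the $4k^2$ joining edges. From the $2k$ terminals of the first group, draw $2k$ horizontal wires, the two ends of each path being consecutive. From the terminals of the second group, draw $2k$ vertical wires in the same way, each crossing all the horizontal ones. Cut the wires at the crossings and make each segment a vertex. The first segment of a wire is the terminal itself.

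At a crossing with horizontal segments $x,x'$ and vertical segments $y,y'$, add a vertex $z$ adjacent to all four, and add the edges $xy$, $x'y$ and $xy'$. Call $\mathcal P$ the resulting plane graph. The form
\[
M=\sum_{\text{crossings}}(z-x-y)^2+(z-x'-y)^2+(z-x-y')^2
\]
lies in $L_{\mathcal P}$, since each square is supported on a triangle. Its kernel is defined by $x'=x$, $y'=y$ and $z=x+y$ at each crossing. On this kernel, the forms carried by a crossing span exactly $x^2$, $y^2$ and $xy$. The restriction of $L_{\mathcal P}$ to $\ker M$ is therefore $L_{\mathcal H(q,k)}$.

Let $N=\sqrt p$, $q=cp$ and $k\leq cN$, with $c$ small. Then $\mathcal P$ is a minor of the lattice of side $\lfloor N/2\rfloor$, by the following layout. A crossing is a fixed plane graph with $x,y,x',y'$ in this order on its outer face. It thus has a minor model in a square tile of constant side, in which these four vertices reach the middles of the four sides. In one quadrant of the lattice, place an evenly spaced $2k\times2k$ array of tiles, joined by straight lines. Cut each of the two neighbouring quadrants into $k$ strips, one for each pair of wires. A strip has sides of order $N$ and $N/k$, so it contains a path with at least $q/k$ vertices between its two wires. Contract this path to the required length.

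Every minor of the lattice of side $\lfloor N/2\rfloor$ is an induced minor of the lattice of side $N$. Indeed, the latter contains, as an induced subgraph, the former with each edge subdivided once, and there an edge can be removed by deleting a vertex. Lemmas \ref{lem:restrict} and \ref{lem:base} now give (b).

(c) We use two results on balanced separators, that is, sets of vertices whose removal leaves two mutually non-adjacent parts, each with at most two thirds of the vertices.
\begin{itemize}
\item By \cite{dvorak}, $\G$ has an induced subgraph $\G'$ whose balanced separators all have at least $\tw(\G)/15$ vertices.
\item By \cite{korhonen}, if $\mathcal H$ is not an induced minor of $\G'$, then $\G'$ has a balanced separator of size at most
\[
C\log|V(\G')|\,\sqrt{\big(|V(\mathcal H)|+|E(\mathcal H)|\big)\,|E(\G')|}.
\]
\end{itemize}
So, for a small constant $c'$, every graph with at most $6c'q$ vertices and edges in total is an induced minor of $\G$. This includes $\mathcal H(c'q,k)$ for $k\leq\sqrt{c'q}$. Lemmas \ref{lem:restrict} and \ref{lem:base} give (c).
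\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem \ref{thm:bounded}]
We build an amplifier with a well conditioned $\Sigma_0$. Take a complete binary tree of depth $d$ with root $o$. Each node $i$ carries two vertices $x_i$ and $x_i'$. A \emph{family} is an internal node $i$ together with its children $i0$ and $i1$. Two vertices are adjacent when they are carried by distinct nodes of one family. In particular, $x_i$ and $x_i'$ are never adjacent.

Use the orthonormal coordinates $y_i=(x_i+x_i')/\sqrt2$ and $z_i=(x_i-x_i')/\sqrt2$. Let $\lambda^2=2^{-\theta}>1/2$, and let $\mu_i=2^{\theta(d-\mathrm{depth}(i))}$. Define
\[
K_0=\sum_i(y_i^2+z_i^2)+\mu_oy_o^2+\sum_{i\text{ internal}}\mu_i(z_i-\lambda y_{i0}-\lambda y_{i1})^2+\sum_{i\text{ leaf}}z_i^2.
\]
Since $\lambda^2\mu_i=\mu_{i0}=\mu_{i1}$, the squares $y_i^2$ and $z_i^2$ have the same coefficient at every node. So the term $x_ix_i'$ cancels, and $K_0$ is supported on the graph.

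Let $\Sigma_0$ be $K_0^{-1}$ with $\xi>0$ added to each entry $(x_i,x_i')$ and to its transpose. This adds $\xi$ to the variance of each $y_i$ and subtracts it from that of each $z_i$. Both matrices are block diagonal. The blocks are $y_o$, the $z_i$ of the leaves, and the triples $(z_i,y_{i0},y_{i1})$. In $\Sigma_0$, the first block is at least $\xi$, and the leaf blocks equal $1/2-\xi$. The block of a triple dominates
\[
I_3-ee^T+\xi\,\mathrm{diag}(-1,1,1),\qquad e:=(1,-\lambda,-\lambda)^T/\sqrt{1+2\lambda^2}.
\]
The matrix $I_3-ee^T$ is positive semi-definite with kernel $\R e$, and $e^T\mathrm{diag}(-1,1,1)\,e>0$ because $2\lambda^2>1$. For a small $\xi$, we therefore have $cI\preceq\Sigma_0\preceq2I$. Here and below, $\xi$ and $c$ depend only on $\theta$.

In the triple of the root, $e^TK_0^{-1}e\leq1/\mu_o$. Take for $a$ the top generalised eigenvector of $(\Sigma_0,K_0^{-1})$ in this block. We obtain a $\gamma$-amplifier $\mathcal F$ with $\gamma\geq c2^{\theta d}$, whose terminals lie in the family of the root. The graph $\mathcal F^{(1)}$ has fewer than $2^{d+3}$ vertices, and degrees at most $8+6$. Its treewidth is at most $11$: use the families as bags, and merge the two root families.

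Fix $d_0$ such that $\gamma\geq1$ for all $d\geq d_0$, and let $p_0=2^{d_0+3}$. Choose the largest $d$ such that $2^d\leq\min\{p/8,\ 2^{d_0}n^{1/(2\theta)}\}$. Apply Lemma \ref{lem:two} with $J=\lfloor p/2^{d+3}\rfloor$. It gives the lower bound
\[
c\,p\,2^{-d}\min\{1,2^{2\theta d}/n\}\geq c\min\big\{p\,n^{-1/(2\theta)},\ p^{2\theta}/n\big\},
\]
with covariances between $\frac23\Sigma_0$ and $\frac43\Sigma_0$.
\end{IEEEproof}

\end{document}
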